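# EXACT LEAST-NORM REGULARIZATION OF ARBITRARY LINEAR PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With every linear program with equilibrium constraints (LPEC) we associate one explicit penalty problem. It minimizes a piecewise-linear concave function on a polyhedral set of at most quadratically larger dimension. No feasibility or boundedness is assumed, either of the LPEC or of its linear relaxation. The penalty problem has a vertex solution for every nonnegative value of its parameter. Beyond a finite threshold, each global solution gives a least-norm correction of the right-hand side that makes the LPEC feasible, a least-norm correction of the cost that then makes it solvable, and an exact solution of the corrected LPEC. Each correction may be measured in the 1-, 2- or ∞-norm, and both vanish exactly when the LPEC is solvable. This extends a theorem of Mangasarian that requires a solvable relaxation. We also show that for every other $p$-norm the least right-hand side correction can be irrational for integer data, which rules out such a result with a rational polyhedron.

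**Key words.** Equilibrium constraints, infeasibility, unboundedness, least-norm correction, exact penalty, concave minimization.

**AMS subject classifications.** 90C05, 90C26, 90C33

## 1. Introduction.

The subject of this paper is the linear program with equilibrium constraints

$$
\begin{array}{cl}
\min\limits_{x,y} & c^Tx+d^Ty\\
\text{s.t.} & Ax+By\ge b,\quad x\ge 0,\\
& 0\le y\ \perp\ Nx+My-q\ge 0,
\end{array}\tag{1.1}
$$

where $x\in R^n$, $y\in R^m$, $b\in R^p$, and all data are arbitrary real matrices and vectors of matching sizes. Let $S$ be the polyhedral set obtained by dropping the orthogonality condition, and let $\phi(x,y):=e^T\min\{y,\,Nx+My-q\}$ be the natural residual. Mangasarian [13, Theorem 3.1] assumes that $S$ is nonempty and that the objective is bounded below on $S$. He proves that

$$\min_{(x,y)\in S}\ c^Tx+d^Ty+\alpha\phi(x,y)\tag{1.2}$$

has a vertex solution for each $\alpha\ge0$, and that one vertex solves (1.2) for all large $\alpha$. That vertex also solves

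$$\min\ \{c^Tx+d^Ty\mid (x,y)\in\arg\min_S\phi\},\tag{1.3}$$

and hence solves (1.1) if (1.1) is feasible.

When the two assumptions fail, [13] restores them by first correcting the data of the relaxation. This can change the solution of a solvable LPEC. For example,

$$\min\ -2x_1-x_2\quad\text{s.t.}\quad x_1+x_2\le 1+2y,\quad x_2\le1,\quad x\ge0,\quad 0\le y\perp 1\ge0$$

has the unique solution $(x_1,x_2,y)=(1,0,0)$. Problem (1.2) is unbounded in the direction $(2,0,1)$ for every $\alpha$. The correction [13, (3.4)–(3.5)] replaces the objective by $-x_2$, after which (1.2) returns the nonoptimal point $(0,1,0)$ for every $\alpha>0$.

We remove both assumptions, and we correct the LPEC itself in place of its relaxation. Our Theorem 3.4 constructs a single concave penalty problem that is always solvable. For all large $\alpha$ its global solutions give

- a least change of $(b,q)$ that makes (1.1) feasible,
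- a least change of $(c,d)$ that makes the resulting LPEC solvable, and
- an exact solution of the corrected LPEC.

The changes may be measured in the 1-, 2- or ∞-norm. The natural residual may also be used, and then (1.3) is solved whenever it has a solution. The polyhedral set does not depend on $\alpha$ and involves no big-M constant. The price is that there are more variables than in (1.2), and that $\alpha$ enters through its first four powers.

The 2-norm case is out of reach of the usual penalties even for linear programs. When $x\ge 0$ is minimized subject to $x\ge1$ and $x\le0$, the least-squares point is $x=1/2$. No finite multiple of the Euclidean violation, or of its square, makes this point a penalty minimizer.

Exact penalties for feasible problems of this kind are studied in [11, 15], and local exactness of (1.2) is proved in [9]. Peng, Kasimbeyli, Flores-Bazán and Yao [16, Theorem 7.2] use a recession condition to characterize exactness of a norm penalty for a linear objective on a finite union of polyhedra, when the optimal value is finite. The algorithms of [8, 20] decide whether an LPEC is infeasible, unbounded or solvable, but do not correct it. For rational data one can impose a precomputed bound on the variables, as in [1], which by itself does not produce least corrections. Such corrections have been studied for linear and convex problems [3, 4, 5]. We know of no earlier exact penalty that yields them for a general LPEC.

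Section 2 gives an exact penalty theorem that needs no bounded relaxation. Section 3 applies it to the LPEC and contains the main result. Section 4 shows that several features of that result cannot be improved.

### 1.1. Notation and Background.

Vectors are columns, $e$ is a vector of ones and $I$ is an identity matrix. Minima and absolute values of vectors are taken componentwise. The support $\operatorname{supp}z$ is the set of indices of the nonzero components of $z$. Thus two nonnegative vectors are orthogonal exactly when their supports are disjoint. The lexicographic order is written $\preceq$.

We use standard facts on polyhedra, and the following consequence of the identity between the row space of a matrix and the orthogonal complement of its null space:

$$
\begin{array}{l}
\text{If } a^T\chi=0 \text{ whenever } G\chi=0 \text{ and } \operatorname{supp}\chi\subset J,\\
\text{then } a-G^T\lambda \text{ vanishes on } J \text{ for some } \lambda.
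\end{array}\tag{1.4}
$$

## 2. Exact Penalty without a Bounded Relaxation.

Let $U$ and $V$ be nonnegative matrices, and let $\ell_1,\dots,\ell_r$ be linear functions to be minimized lexicographically on

$$X:=\{\xi\ge0\mid D\xi=a,\ U\xi\perp V\xi\}.\tag{2.1}$$

These functions may be unbounded below once orthogonality is dropped. We therefore evaluate each of them on its own scaled copy of $\xi$. Let $\Omega$ be the polyhedral set of all nonnegative $\omega=(\xi,(\xi^i,\tau_i,\gamma_i^+,\gamma_i^-)_{i=1}^r)$ such that

$$D\xi=a,\quad D\xi^i=\tau_ia,\quad \ell_i(\xi^i)=\gamma_i^+-\gamma_i^-,\quad \tau_i+\gamma_i^++\gamma_i^-=1,\quad i=1,\dots,r.\tag{2.2}$$

With $\gamma_i:=\gamma_i^+-\gamma_i^-$ and $\hat\xi:=\xi+\sum_i\xi^i$, define

$$
\Phi(\omega):=e^T\min\{U\hat\xi,V\hat\xi\}+\sum_{i=1}^r\min\{\gamma_i^+,\gamma_i^-\},\qquad
P(\omega,\alpha):=\alpha^r\Phi(\omega)+\sum_{i=1}^r\alpha^{r-i}\gamma_i.\tag{2.3}
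$$

For $\alpha\ge0$ the function $P(\cdot,\alpha)$ is piecewise-linear and concave.

THEOREM 2.1. **Exact Penalty for Objectives with Finitely Many Values.** *Let $X$ be nonempty, and let each $\ell_i$ take only finitely many values on $X$. Then:*

*(i) The problem $\min_{\omega\in\Omega}P(\omega,\alpha)$ has a vertex solution for each $\alpha\ge0$.*

*(ii) There is an $\alpha^0$ such that the solution set is the same for all $\alpha\ge\alpha^0$. Its projection on the $\xi$-space is the set of lexicographic minimizers of $(\ell_1,\dots,\ell_r)$ on $X$.*

*(iii) If all data are integers, one may take $\alpha^0=1+2\Delta^2$, where $\Delta$ is the largest absolute value of a minor of the coefficient matrix of (2.2).*

**Proof.** We first describe the zeros of $\Phi$ in $\Omega$. If $\Phi(\omega)=0$, then $(\xi+\epsilon\xi^i)/(1+\epsilon\tau_i)\in X$ for all $\epsilon\ge0$. On this curve $\ell_i$ is continuous and takes finitely many values, so it is constant. Hence $\gamma_i=\ell_i(\xi^i)=\tau_i\ell_i(\xi)$. Since also $\tau_i+|\gamma_i|=1$,

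$$\xi\in X,\qquad \tau_i=\frac1{1+|\ell_i(\xi)|},\qquad \gamma_i=\frac{\ell_i(\xi)}{1+|\ell_i(\xi)|}.\tag{2.4}$$

Conversely, every $\xi\in X$ extends to a zero of $\Phi$ in $\Omega$ by (2.4) and $\xi^i:=\tau_i\xi$. In particular $\Omega\ne\emptyset$.

(i) Write $\omega\in\Omega$ as $\sum_j\lambda_j\omega^j+\omega^\infty$. Here the $\omega^j$ are vertices, the $\lambda_j$ are positive with sum one, and $\omega^\infty\ge0$ is a recession direction. The bounded components $\gamma_i^\pm$ vanish in $\omega^\infty$. Since $\Phi$ is concave and nondecreasing in each variable,

$$\Phi(\omega)\ge\sum_j\lambda_j\Phi(\omega^j),\qquad \gamma_i(\omega)=\sum_j\lambda_j\gamma_i(\omega^j).\tag{2.5}$$

Thus $P(\omega,\alpha)\ge\min_jP(\omega^j,\alpha)$, and the best of the finitely many vertices is a solution.

(ii) Let $\Gamma:=(\Phi,\gamma_1,\dots,\gamma_r)$, with components numbered $0,\dots,r$. Let $\Gamma^*$ be its lexicographic minimum over the vertices. By (2.5), $\Gamma^*$ is also its lexicographic minimum over $\Omega$, so $\Gamma_0^*=0$.

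Let $\epsilon>0$ be a lower bound on all nonzero absolute differences between values of a component of $\Gamma$ at vertices. Let $\alpha\ge\alpha^0:=1+2/\epsilon$. Suppose that at some vertex $\Gamma$ first differs from $\Gamma^*$ in component $i$. Because $|\gamma_j|\le1$, the value of $P$ there exceeds the value corresponding to $\Gamma^*$ by at least

$$\epsilon\alpha^{r-i}-2\,\frac{\alpha^{r-i}-1}{\alpha-1}\ \ge\ \epsilon .$$

So the optimal vertices are those with $\Gamma=\Gamma^*$. For an arbitrary solution $\omega$, all the $\omega^j$ in (2.5) must be optimal and the inequality in (2.5) must be an equality. The solution set is therefore $\{\omega\in\Omega\mid\Gamma(\omega)=\Gamma^*\}$. Its projection is as claimed, because in (2.4) $\gamma_i$ is a strictly increasing function of $\ell_i(\xi)$.

(iii) By Cramer's rule, the components of $\Gamma$ at a vertex are fractions with denominator at most $\Delta$. Hence $\epsilon=\Delta^{-2}$ will do. □

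Remark 2.2. *The vertex argument follows [13]. Scaled copies go back to Charnes and Cooper [2], and weights for lexicographic programs are treated in [18]. The additional observation here is (2.4): an objective with finitely many values can be replaced by a bounded increasing function of itself without losing linearity.*

The objective of an LPEC generally takes infinitely many feasible values, and the sizes of the corrections need not be linear. The next section overcomes both difficulties.

## 3. LPEC Regularization by Least Corrections.

Introduce slacks $v,w$ and put

$$z:=(x,y,v,w),\quad G:=\begin{bmatrix}A&B&-I&0\\N&M&0&-I\end{bmatrix},\quad h:=(b,q),\quad f:=(c,d,0,0).$$

With $T:=\{z\ge0\mid y\perp w\}$, problem (1.1) is $\min\{f^Tz\mid z\in T,\ Gz=h\}$. We consider the corrected LPECs

$$\min_{z\in Z(s)}\ (f+W^Tt)^Tz,\qquad Z(s):=\{z\in T\mid Gz=h-Es\}.\tag{3.1}$$

The vector $s$ ranges over a cone $C:=\{s\ge0\mid Fs=0\}$ and has size $s^TQs$, with $Q$ symmetric. The vector $t$ ranges over $R^k_+$ and has size $\theta(t):=(u^Tt,\ t^Tt)$, compared lexicographically, with $u\ge0$. A further vector $g$ may assign a cost $g^Ts$ to $s$. We call $(E,F,Q,g,W,u)$ a *correction scheme* if

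$$
\begin{array}{l}
s^TQs>0\ \text{ for all nonzero } s\in C,\\
Z(s)\neq\emptyset\ \text{ for some } s\in C,\\
f+W^Tt\ge0\ \text{ for some } t\ge0 .
\end{array}\tag{3.2}
$$

The *norm schemes* have $g=0$ and combine any entry of the middle column below with any entry of the last. The matrix $F$ is absent except in the last row, where it expresses the displayed equation. The nonzero block of $W$ belongs to the variables $(x,y)$.

| Norm | Right-hand side, $Es=s^+-s^-$ | Cost |
|---|---|---|
| 1 | $s=(s^+,s^-)$, $Q=ee^T$ | $W=[I\ \ 0]$, $u=e$ |
| 2 | $s=(s^+,s^-)$, $Q=I$ | $W=[I\ \ 0]$, $u=0$ |
| ∞ | $s=(s^+,s^-,s^0,\varsigma)$, $s^++s^-+s^0=\varsigma e$, $s^TQs=\varsigma^2$ | $W=[e^T\ \ 0]$, $u=0$ |

The norm schemes satisfy (3.2) for every LPEC; for the second condition take $Es=h$ and $z=0$. They also measure what their names say. The least size of an $s\in C$ with $Es=\delta$ is $\|\delta\|^2$ in the chosen norm. If a change $\delta'$ of $(c,d)$ makes the objective bounded below, then so do $\max\{\delta',0\}$ and $\|\delta'\|_\infty e$, because $(x,y)\ge0$. Nothing is therefore lost by restricting cost changes to the form $W^Tt$ with $t\ge0$.

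Fix any correction scheme. The set of least right-hand side corrections is

$$C_1:=\arg\min\ \{s^TQs\mid s\in C,\ Z(s)\ne\emptyset\}.\tag{3.3}$$

The feasible set in (3.3) is a finite union of projections of polyhedra, hence closed. By (3.2), $C_1$ is nonempty and compact. The analogue of the residual-minimizing problem (1.3) is

$$\min_{z,s}\ \{f^Tz+g^Ts\mid s\in C_1,\ z\in Z(s)\}.\tag{3.4}$$

When $Z(s)\neq\emptyset$, define

$$R(s):=\{\rho\ge0\mid G\rho=0,\ z+\rho\in T\text{ for some }z\in Z(s)\}.$$

The set $Z(s)$ is a finite union of nonempty faces of $\{z\ge0\mid Gz=h-Es\}$, obtained by setting $y_i=0$ or $w_i=0$ for each $i$. The set $R(s)$ is the union of their recession cones. Hence (3.1) is solvable if and only if

$$(f+W^Tt)^T\rho\ge0\qquad\forall\rho\in R(s).\tag{3.5}$$

It suffices to impose (3.5) on finitely many generators of these cones. So the $t\ge0$ satisfying (3.5) form a polyhedron, which is nonempty by (3.2). On it $\theta$ has a unique lexicographic minimizer $t(s)$, the least cost correction for $s$. Note that $t(s)=0$ exactly when $f^Tz$ is bounded below on $Z(s)$.

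Only finitely many sets $R(s)$ occur, so $t(s)$ takes finitely many values. Let $C_2\ne\emptyset$ consist of those $s\in C_1$ for which $\theta(t(s))$ is lexicographically largest.

Condition (3.5) may involve exponentially many faces. We replace it by conditions on $3k$ vectors $\rho^1,\dots,\rho^{3k}$. Write $\sigma^1,\sigma^2,\sigma^3$ for the sums of the first, second and third groups of $k$ of them. With a scalar $\beta$ and unrestricted vectors $\lambda^j$, the conditions are

$$
\begin{array}{l}
t\ge0,\quad\beta\ge0,\\
t\perp u-W\sigma^1\ge0,\qquad t\perp\beta u-W\sigma^2\ge0,\qquad t\perp t+\beta u-W\sigma^3\ge0,\\
\rho^j\perp|f+W^Tt-G^T\lambda^j|,\quad j=1,\dots,3k.
\end{array}\tag{3.6}
$$

LEMMA 3.1. **Least Cost Correction as a Maximum.** *Let $s\in C$ and $Z(s)\ne\emptyset$.*

*(i) System (3.6) has a solution with $t=t(s)$ and all $\rho^j\in R(s)$.*

*(ii) Every solution of (3.6) with all $\rho^j\in R(s)$ satisfies*

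$$u^Tt=-f^T\sigma^1,\qquad \beta u^Tt=-f^T\sigma^2,\qquad t^Tt+\beta u^Tt=-f^T\sigma^3.\tag{3.7}$$

*Moreover $\theta(t)\preceq\theta(t(s))$, with equality only if $t=t(s)$.*

**Proof.** Let $t^*:=t(s)$.

(i) The point $t^*$ minimizes $u^Tt$ subject to $t\ge0$ and (3.5). It also minimizes $\frac12t^Tt$ when the constraint $u^Tt\le u^Tt^*$ is added. The Karush–Kuhn–Tucker conditions of these two problems give $\beta\ge0$ and $\sigma^1,\sigma^3$ with

$$t^*\perp u-W\sigma^1\ge0,\qquad t^*\perp t^*+\beta u-W\sigma^3\ge0.$$

Here $\sigma^1$ and $\sigma^3$ are finite sums of vectors $\rho\in R(s)$ satisfying $(f+W^Tt^*)^T\rho=0$. Only their images in $R^k$ under $W$ matter. By Carathéodory's theorem for cones we may therefore take each to be a sum of $k$ such vectors, some possibly zero. Put $\rho^{k+j}:=\beta\rho^j$ for $j\le k$, so that $\sigma^2=\beta\sigma^1$.

It remains to find the $\lambda^j$. If $G\chi=0$ and $\operatorname{supp}\chi\subset\operatorname{supp}\rho^j$, then $\rho^j\pm\epsilon\chi\in R(s)$ for small $\epsilon>0$. By (3.5), $(f+W^Tt^*)^T\chi=0$. Now apply (1.4).

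(ii) The last line of (3.6) and $G\rho^j=0$ give $t^TW\sigma^i=-f^T\sigma^i$. The second line then gives (3.7). By (3.5), $t^{*T}W\sigma^i\ge-f^T\sigma^i$. Multiplying the first and third inequalities in the second line of (3.6) by $t^*\ge0$ therefore yields

$$u^Tt^*\ge u^Tt,\qquad t^{*T}t+\beta u^Tt^*\ge t^Tt+\beta u^Tt.$$

If the first inequality is strict, we are done. Otherwise $t^{*T}t\ge t^Tt$, which is equivalent to $\|t^*-t\|_2^2\le\|t^*\|_2^2-\|t\|_2^2$. □

We can now write down the system to which Theorem 2.1 will be applied. Let $\zeta:=(s,z^0,z^1,\dots,z^{3k})$, and abbreviate the equations

$$Fs=0,\qquad Gz^j+Es=h,\quad j=0,\dots,3k,$$

as $H\zeta=\hat h$. Conformably with $\zeta$, put

$$\hat Q:=\operatorname{diag}(Q,0,\dots,0),\qquad \pi(t):=(g,\ f+W^Tt,\ 0,\dots,0).$$

The *regularizing system* consists of (3.6) together with

$$H\zeta=\hat h,\quad\zeta\ge0,\quad z^0\in T,\qquad G\rho^j=0,\quad\rho^j\ge0,\quad z^j+\rho^j\in T,\quad j=1,\dots,3k,\tag{3.8}$$

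$$H\eta=0,\qquad \zeta+|\eta|\ \perp\ |\hat Q\zeta-H^T\mu|+|\hat Q\eta+\pi(t)-H^T\nu|,\tag{3.9}$$

where $\eta,\mu,\nu$ are unrestricted. Conditions (3.8) ensure that $s\in C$, $z^0\in Z(s)$ and $\rho^j\in R(s)$. The four linear objectives are

$$\ell_1:=\hat h^T\mu,\qquad\ell_2:=-u^Tt,\qquad\ell_3:=f^T(\sigma^3-\sigma^2),\qquad\ell_4:=\hat h^T\nu.\tag{3.10}$$

Three ingredients of this system have antecedents. Jointly complementary point–direction pairs certify unboundedness in [17]. Optimality conditions of a least-violation problem serve as constraints in [4]. A quadratic function agrees with a linear one on its Karush–Kuhn–Tucker set [6, 7] and takes finitely many values there [12]. The vector $\eta$ extends these last two properties to the bilinear function $\pi(t)^T\zeta$.

LEMMA 3.2. **Linear Representation of the Objectives.** *On the solutions of the regularizing system,*

$$\ell_1=s^TQs,\qquad(\ell_2,\ell_3)=-\theta(t),\qquad\ell_4=g^Ts+(f+W^Tt)^Tz^0,\tag{3.11}$$

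*and each $\ell_i$ takes only finitely many values.*

**Proof.** Divide the solutions into finitely many classes according to the supports of $t$, of each $\rho^j$, and of $\zeta+|\eta|$. Take two solutions in the same class, and mark the second by primes. Each orthogonality relation in (3.6) and (3.9) remains true when its left side is taken from one solution and its right side from the other.

In particular $t'^TW\sigma^i=-f^T\sigma^i$. With (3.7) we get

$$u^Tt'=-f^T\sigma^1=u^Tt,\qquad t'^Tt+\beta u^Tt'=-f^T\sigma^3=t^Tt+\beta u^Tt.$$

Thus $t'^Tt=t^Tt$. By symmetry $t'^Tt=t'^Tt'$, so $t'=t$.

Next, $H\zeta=H\zeta'=\hat h$ and (3.9) give

$$\hat h^T\mu'=\zeta^T\hat Q\zeta'=\hat h^T\mu,\qquad \eta'^T\hat Q\zeta=(H\eta')^T\mu=0,$$

$$\hat h^T\nu'=\zeta^T(\hat Q\eta'+\pi(t'))=\pi(t)^T\zeta.$$

Taking the two solutions equal, and using (3.7) for $\ell_3$, proves (3.11). The same identities then show that every $\ell_i$ is constant on each class. □

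The next lemma shows that (3.9) does not exclude the points we are looking for.

LEMMA 3.3. **Existence of Multipliers.** *Let $s^*\in C_2$ and $z^*\in Z(s^*)$. The regularizing system has a solution with*

$$s\in C_1,\qquad t=t(s^*),\qquad \ell_4\le g^Ts^*+(f+W^Tt)^Tz^*.$$

*If $t(s^*)=0$ and $(z^*,s^*)$ solves (3.4), one can take $(z^0,s)=(z^*,s^*)$.*

**Proof.** Fix $t=t(s^*)$, and fix $\beta,\rho^j,\lambda^j$ as in Lemma 3.1(i) for $s^*$. Let $Y$ be the set of $\zeta$ that satisfy (3.8) with these $\rho^j$ and have $s\in C_1$. This set is closed and contains a point with $(z^0,s)=(z^*,s^*)$.

We claim that $\pi(t)^T\zeta$ attains its minimum on $Y$. For $\zeta\in Y$ we have $\rho^j\in R(s)$. By Lemma 3.1(ii) and the definition of $C_2$,

$$\theta(t)\preceq\theta(t(s))\preceq\theta(t(s^*))=\theta(t).$$

Hence $t(s)=t$, and (3.1) is solvable. Replace $z^0$ by a vertex of $\{z\ge0\mid Gz=h-Es\}$ that solves (3.1). Replace every other $z^j$ by a vertex of that set with support contained in $\operatorname{supp}z^j$. The new point lies in $Y$, and $\pi(t)^T\zeta$ has not increased. These vertices are basic solutions, so they are bounded uniformly for $s$ in the compact set $C_1$. The minimization can thus be confined to a compact subset of $Y$, which proves the claim.

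Let $\zeta$ be any minimizer. Under the additional hypothesis of the lemma we may choose it with $(z^0,s)=(z^*,s^*)$. By (3.11), it remains only to satisfy (3.9). Put

$$J:=\operatorname{supp}\zeta,\qquad\mathcal L:=\{\chi\mid H\chi=0,\ \operatorname{supp}\chi\subset J\}.$$

For $\chi\in\mathcal L$ and small $|\epsilon|$, the point $\zeta+\epsilon\chi$ satisfies (3.8), so its $s$-component is feasible for (3.3). Since $s\in C_1$, it follows that $\chi^T\hat Q\zeta=0$. By (1.4), $\hat Q\zeta-H^T\mu$ vanishes on $J$ for some $\mu$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Suppose that $\chi\in\mathcal L$ and $\Pi\hat Q\chi=0$. Then $(\zeta+\epsilon\chi)^T\hat Q(\zeta+\epsilon\chi)$ does not depend on $\epsilon$. So $\zeta+\epsilon\chi\in Y$ for small $|\epsilon|$, and minimality gives $\pi(t)^T\chi=0$.

Thus $\Pi\pi(t)$ is orthogonal to the null space of the symmetric operator $\Pi\hat Q$ on $\mathcal L$, and therefore lies in its range. Choose $\eta\in\mathcal L$ with $\Pi(\hat Q\eta+\pi(t))=0$. By (1.4), $\hat Q\eta+\pi(t)-H^T\nu$ vanishes on $J$ for some $\nu$. Since $\operatorname{supp}(\zeta+|\eta|)=J$, condition (3.9) holds. □

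The regularizing system is put in the form (2.1) as follows. Add slacks to its inequalities. Write each unrestricted variable, and each expression between absolute value bars, as a difference of two nonnegative vectors. Replace each absolute value by the sum of the two vectors. All orthogonality relations can then be stacked into one relation $U\xi\perp V\xi$ with 0–1 matrices $U,V$. Every point of the resulting set $X$ gives a solution of the system, and every solution arises in this way.

Let $\Omega$ and $\Phi$ be defined by (2.2)–(2.3) for this $X$ and the objectives (3.10). Up to sign, every coefficient in the description of $\Omega$ is $0$, $1$, or an entry of the LPEC data or of the scheme. For the norm schemes, $\Omega$ has $O((n+m)(n+m+p))$ variables and equations. This drops to $O(n+m+p)$ when the cost correction is measured in the ∞-norm, since then $k=1$. Our main result follows.

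THEOREM 3.4. **Least-Norm LPEC Regularization.** *Let the LPEC (1.1) have arbitrary real data. Take any norm scheme, or any other correction scheme satisfying (3.2), and form the penalty problem*

$$\min_{\omega\in\Omega}\ \alpha^4\Phi(\omega)+\alpha^3\gamma_1+\alpha^2\gamma_2+\alpha\gamma_3+\gamma_4,\qquad\alpha\ge0.\tag{3.12}$$

*(i) For every $\alpha\ge0$, some vertex of $\Omega$ solves (3.12).*

*(ii) There is an $\alpha^0$ such that the solution set of (3.12) is the same for all $\alpha\ge\alpha^0$. If the data of the LPEC and the scheme are integers of absolute value at most $K\ge1$, and $\Omega$ has $L$ equations, one may take $\alpha^0=1+2(K^2L)^L$.*

*Let $\bar s$, $\bar t$ and $\bar z$ be the components $s$, $t$ and $z^0$ of any global solution for $\alpha\ge\alpha^0$. Then:*

*(iii) $\bar s\in C_1$, $\bar t=t(\bar s)$, and $\bar z$ solves the corrected LPEC (3.1) for $(\bar s,\bar t)$. For a norm scheme, $-E\bar s$ is thus a least-norm change of $(b,q)$ that makes (1.1) feasible, and $W^T\bar t$ gives a least-norm change of $(c,d)$ that makes the resulting LPEC solvable.*

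*(iv) $\bar t=0$ if and only if the residual-minimizing problem (3.4) is solvable. In that case the pairs $(\bar z,\bar s)$ so obtained are exactly the solutions of (3.4).*

*(v) The LPEC (1.1) is infeasible if $\bar s\ne0$, and is feasible and unbounded if $\bar s=0$ and $\bar t\ne0$. If $\bar s=0$ and $\bar t=0$, then $\bar z$ solves it.*

**Proof.** (i)–(ii) The set $X$ is nonempty by Lemma 3.3, and the objectives take finitely many values on it by Lemma 3.2. Apply Theorem 2.1. The stated value of $\alpha^0$ follows from Hadamard's inequality $\Delta^2\le(K^2L)^L$.

(iii) By Theorem 2.1(ii), the given solution lexicographically minimizes the four quantities (3.11) over the regularizing system. Its component $\bar s$ is feasible for (3.3), and Lemma 3.3 supplies a competitor with $s\in C_1$. Hence $\bar s\in C_1$.

For any $s^*\in C_2$, that competitor can be chosen with $t=t(s^*)$. Comparison with it, Lemma 3.1(ii), and the definition of $C_2$ give in turn

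$$\theta(t(s^*))\preceq\theta(\bar t)\preceq\theta(t(\bar s))\preceq\theta(t(s^*)).$$

Therefore $\bar t=t(\bar s)$ and $\bar s\in C_2$. Every competitor from Lemma 3.3 thus ties with the given solution in $\ell_1,\ell_2,\ell_3$. Comparing $\ell_4$ yields

$$g^T\bar s+(f+W^T\bar t)^T\bar z\ \le\ g^Ts^*+(f+W^Tt(s^*))^Tz^*\qquad\forall s^*\in C_2,\ \forall z^*\in Z(s^*).\tag{3.13}$$

Taking $s^*=\bar s$ shows that $\bar z\in Z(\bar s)$ solves (3.1).

(iv) If (3.4) is solvable, then $f^Tz$ is bounded below on $Z(\bar s)$, so $\bar t=0$. Conversely, let $\bar t=0$. Since $\bar s\in C_2$, we have $t(s)=0$ on all of $C_1$, and $C_2=C_1$. Now (3.13) says that $(\bar z,\bar s)$ solves (3.4).

By the last statement of Lemma 3.3, any other solution of (3.4) extends to a solution of the regularizing system with the same four objective values. By Theorem 2.1(ii), it extends to a solution of (3.12).

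(v) If (1.1) is feasible, then $C_1=\{0\}$ and (3.4) is (1.1). If it is infeasible, then $0\notin C_1$. The assertion follows from (iii) and (iv). □

COROLLARY 3.5. **Natural Residual.** *Let $S\ne\emptyset$. There is an explicit correction scheme for which, whenever (1.3) is solvable, every global solution of (3.12) with $\alpha\ge\alpha^0$ yields a solution of (1.3). The objective need not be bounded below on $S$.*

**Proof.** Take $s=(s',s'')\in C=R^{2m}_+$, $Es=G(0,s',0,s'')$, $Q=ee^T$ and $g=(d,0)$. Take $W,u$ from any norm scheme.

If $z\in Z(s)$, then $(x,y+s')\in S$, and the objective of (1.3) at this point is $f^Tz+g^Ts$. Because $y\perp w$,

$$\phi(x,y+s')=e^T\min\{y+s',\,w+s''\}\le e^Ts.$$

Every point of $S$ arises in this way with equality: for each $i$, move the smaller member of the $i$th complementarity pair into $s'_i$ or $s''_i$. Hence (3.2) holds. Also, $(z,s)\mapsto(x,y+s')$ maps the feasible set of (3.4) onto that of (1.3) and preserves objective values. Apply Theorem 3.4(iv). □

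Thus (3.12) has all the properties established for (1.2) in [13, Theorem 3.1], under the sole and necessary assumption that (1.3) has a solution.

## 4. Limits of Regularization.

Theorem 3.4 covers three norms, minimizes the two corrections in succession, and adds variables. Among several least right-hand side corrections, it selects one that needs the largest cost correction. The following theorem accounts for each of these features.

THEOREM 4.1. **Limits of Exact Regularization.**

*(i) For each $\kappa\in(1,\infty)$ with $\kappa\ne2$, there is an LPEC with integer data whose least $\kappa$-norm change of $(b,q)$ restoring feasibility is unique and has an irrational component. This change is therefore not a rational linear image of a vertex of any rational polyhedron.*

*(ii) An unsolvable LPEC can be a limit of solvable LPECs that differ from it only in $q$. So a least change of $(b,q,c,d)$ that makes an LPEC solvable need not exist.*

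*(iii) For the 1-norm and the 2-norm, it is $\Sigma_2^p$-hard to decide whether some least change of $(b,q)$ restoring feasibility also makes an integer LPEC solvable.*

*(iv) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm assigns to every feasible integer LPEC a function $\psi(x,y)$, written as a sum of minima of rational affine functions, with both of the following properties. The function $\psi$ vanishes on the feasible set. If the LPEC is solvable, then $c^Tx+d^Ty+\alpha\psi$ is bounded below on $S$ for some $\alpha\ge0$.*

**Proof.** (i) Put $j:=1/(\kappa-1)$. We use a scalar $x\ge0$ and the trivial complementarity condition $0\le y\perp y\ge0$. For fixed $x$ the least correction is the vector of violations. In both examples below its $\kappa$th power norm is strictly convex in $x$, and $x$ is one of its components. It suffices to show that the minimizing $x$ is irrational.

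Suppose first that $j$ is not an integer. Take the constraint $-x\ge0$ and $l$ copies of $x\ge1$. The minimizer satisfies $x/(1-x)=l^j$. If $j$ is rational, then $2^j$ is irrational. If $j$ is irrational, the six exponentials theorem [10, Chapter II] implies that one of $2^j,3^j,5^j$ is transcendental. So some $l\in\{2,3,5\}$ works.

Suppose now that $j\ge2$ is an integer. Take $-x\ge0$ twice, $-x\ge1$ and $x\ge2$. The minimizer lies in $(0,2)$ and satisfies

$$2x^{1/j}+(x+1)^{1/j}=(2-x)^{1/j}.$$

With $\rho:=(1+1/x)^{1/j}>1$, this becomes

$$2\rho^j-(\rho+2)^j-3=0.\tag{4.1}$$

Assume that $x$ is rational. Then $\rho^j$ and $(\rho+2)^j$ are rational. Every algebraic conjugate $\rho'$ of $\rho$ thus satisfies $|\rho'|=\rho$ and $|\rho'+2|=\rho+2$, which forces $\rho'=\rho$. So $\rho$ is rational, and it is an integer because (4.1) is monic.

Reduction of (4.1) modulo $\rho+1\ge3$ shows that $\rho+1$ divides $2(-1)^j-4$. Hence $j$ is odd and $\rho\in\{2,5\}$. But then $j\ge3$ and $(\rho+2)^j>2\rho^j$, contradicting (4.1).

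(ii) The problem $\min\{-y\mid0\le y\perp-q\ge0\}$ is unbounded for $q=0$ and solvable for every $q<0$.

(iii) Take a Boolean formula in conjunctive normal form, with its variables divided into outer and inner ones. It is $\Sigma_2^p$-complete to decide whether some assignment of the outer variables has no satisfying extension [19].

Represent the two literals of the $i$th variable by $y_i,y_i'$, with

$$0\le y_i\perp2y_i'\ge0,\qquad0\le y_i'\perp2y_i\ge0.$$

For each outer variable add $y_i\ge1$ and $y_i'\ge1$. For each clause require the sum of its literal variables to be at least a common scalar $x\ge0$. Minimize $-x$.

After a correction, the four rows of an outer variable read

$$y_i\ge1-\delta_1,\quad y_i'\ge1-\delta_2,\quad y_i\perp2y_i'+\delta_3\ge0,\quad y_i'\perp2y_i+\delta_4\ge0.$$

If $y_i=0$, then $\delta_1\ge1$. If $y_i'=0$, then $\delta_2\ge1$. If both are positive, then $\delta_1-\delta_4/2\ge1$ and $\delta_2-\delta_3/2\ge1$, so $\|\delta\|_1\ge2$ and $\|\delta\|_2^2\ge8/5$. Each outer block therefore contributes at least $1$ to the 1-norm and to the squared 2-norm. Equality holds only for $\delta=(1,0,0,0)$ and $\delta=(0,1,0,0)$.

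Choosing one of these two vectors in each outer block, and changing nothing else, gives a feasible LPEC: take $x$ and the inner variables equal to zero. Thus the least corrections correspond exactly to the assignments of the outer variables.

If the assignment has a satisfying extension, then $x$ and the true literal variables can be increased together without bound. Otherwise $x=0$ at every feasible point, and the corrected LPEC is solvable.

(iv) Given a formula in conjunctive normal form, minimize $-y_0$ subject to $0\le y_0\perp x\ge0$ and $0\le y_i\perp1-y_i\ge0$ for each Boolean variable. For each clause require that $x$ plus the sum of its literals, written as $y_i$ or $1-y_i$, be at least $1$. The point $x=1$, $y=0$ is feasible, and increasing $y_0$ never leaves $S$.

The slope of $\psi$ as $y_0\to\infty$ does not depend on the starting point. It is the sum, over the minima in $\psi$, of the least coefficient of $y_0$, so it is computable in polynomial time.

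If the formula is satisfiable, the feasible set contains a ray in this direction, and the slope is zero. Otherwise every feasible point has $x\ge1$ and $y_0=0$. The LPEC is then solvable, so the slope must be positive. The slope thus decides satisfiability. □

Remark 4.2. *For rational data, an optimal vertex of a problem such as (3.12) can be found in polynomial time with an NP oracle. Suppose that such a problem could be constructed in polynomial time so that its solutions display, among all least 1-norm or 2-norm right-hand side corrections, one needing the smallest cost correction, together with that cost correction. Part (iii) would then give $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, and the polynomial hierarchy would collapse.*

## 5. Summary and Future Work.

Every LPEC can be regularized by one piecewise-linear concave minimization on a fixed polyhedral set. For a sufficiently large finite parameter, its global solutions classify the LPEC, make successive least-norm corrections of the right-hand side and the cost, and solve the corrected problem. A solvable LPEC is left unchanged.

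The objective of (3.12) is concave and bounded below on $\Omega$, so the successive linearization method of [13, 14] applies to it. That method guarantees only a stationary point, whereas Theorem 3.4 concerns global solutions, and its performance on (3.12) has not been tested. It is also open whether linearly many variables suffice for 1-norm and 2-norm cost corrections, and what can be done when the matrices may be corrected as well.
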